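# Trading Transport for Reweighting: Order-Optimal Budgets for Certifying a Fixed Hedge in Nonstationary Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Schneider et al. (2026) train hedges against an adversary who reweights market trajectories within a divergence budget $\tau$ and displaces them within a Wasserstein budget $\varepsilon$. Their risk guarantee uses only $\varepsilon$, and they leave the joint calibration open. We solve a version of this problem, up to constants, for the Kullback–Leibler divergence. The task is to bound the next-period expectation of a fixed hedging loss with values in $[0,1]$, up to a remainder $\tau$ and with confidence $1-\beta$, using independent trajectories and deterministic baseline weights.

For small $\beta$ and $\tau$ and for $0<\varepsilon\le\sqrt\tau$, the largest drift per period that permits such a bound has order $\varepsilon\tau/\log(1/\beta)$ under their $\infty$-Wasserstein drift assumption. It has order $\varepsilon^{1/2}\tau^{5/4}/\log(1/\beta)$ when the drift acts on the coefficients of a uniformly elliptic Lipschitz diffusion with at least $\sqrt\tau/\varepsilon$ trading dates. We also find its order, in every path norm, for centered Gaussian markets whose covariances stay comparable to a given one. The impossibility results hold for all sample sizes and all deterministic weights. The Gaussian case rests on a dimension-free comparison: up to a factor $\sqrt5$ in size, a pure volatility increase is the most expensive centered deformation of the noise with Lipschitz constant at most $1/2$.

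## 1 Introduction

A deep hedge is a trading rule fitted to a sample of market trajectories (Buehler et al., 2019). When the market changes over time, its average loss on that sample can understate its risk in the next period. Adversarial training replaces the average by a worst case over nearby laws (He et al., 2025). This worst case bounds the future risk only if the adversary is strong enough.

The WRAP framework of Schneider, Looser, Garin, Liu and Kuhn (2026) gives the adversary two budgets, one for transport and one for reweighting. Its statistical guarantee is inherited from a Wasserstein ball and does not improve with the reweighting budget. The authors note in their Section 3.1 that this argument gives no grounds for exchanging one budget for the other. They select both by validation and list a principled calibration as future work. Two questions remain: *how much transport can reweighting replace*, and *which pairs of budgets withstand a given rate of drift*? We answer them in three steps, always for the Kullback–Leibler (KL) divergence used in their experiments.

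**A dimension-free exchange rate.** Around a Gaussian reference law, we bound from below the reweighting budget needed to reach a volatility increase of relative size $s$ with a given transport budget. The same expression, evaluated at $\sqrt5\,s$, suffices for every centered $s$-Lipschitz deformation of the driving noise with $s\le1/2$. Both bounds hold for every dimension, norm and Wasserstein order (Theorem 3.2). For Brownian prices in the maximum norm, with fine grids and small transport budgets, we find the best constant in the lower bound that is valid for all $s$ (Theorem 3.4).

**A certificate that uses both budgets.** If each market law can be reached from the preceding one by a small reweighting and a uniformly small displacement, a rolling window certifies any fixed loss with values in $[0,1]$, up to a remainder $\tau$. The constants do not depend on the number of assets or trading dates (Proposition 4.1).

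**A matching lower bound.** In three drift models, and in the parameter range stated in the abstract, no sample size and no deterministic weights improve on this certificate by more than a constant factor (Theorem 4.3). At fixed confidence and drift $\varrho$ per period, the assumption of Schneider et al. forces $\varepsilon\gtrsim\varrho/\tau$. For finely sampled, uniformly elliptic Lipschitz diffusions, the requirement is $\varepsilon\gtrsim\varrho^2/\tau^{5/2}$, which is quadratic in the drift.

The closest guarantees under drift are those of Keehan et al. (2025) and Schneider et al. (2026), which rely on transport alone. Guarantees that combine transport with a divergence (Liu et al., 2023; Birrell and Shen, 2026) concern identically distributed data. Appendix A discusses this literature and the origin of the techniques.

## 2 Two-Budget Certificates Under Nonstationarity

A trajectory of $d$ market variables at dates $0,\dots,T$ is a point of $\Xi=\mathbb R^{d(T+1)}$. We observe independent trajectories $X_n\sim P_n$, $n=1,\dots,N$, and $P_{N+1}$ is the next-period law. A deterministic probability vector $w$ defines the reference law $\mu_w=\sum_nw_n\delta_{X_n}$.

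A fixed hedge enters only through its pathwise loss, which we take to be a Borel function $L:\Xi\to[0,1]$. Every such function is a deep-hedging loss in the sense of Schneider et al.: take CVaR at level $\alpha$, the payoff $(1-\alpha)L$, and zero positions, premium and offset.

### 2.1 Trajectory Space and Robust Value

Let $\|\cdot\|$ be any norm on $\Xi$, such as the weighted path norm of Schneider et al., and let $W_p$ be the induced Wasserstein distance of order $p\in[1,\infty]$. Euclidean norms are written $|\cdot|$. Define

$$
\tau_p^\star(\varepsilon;\eta,\mu)=\inf\{\mathrm{KL}(\nu\|\mu):W_p(\nu,\eta)\le\varepsilon\}.
$$

This is the least reweighting budget that reaches $\eta$ from $\mu$ with transport budget $\varepsilon$. The ambiguity set and the robust value are

$$
\mathcal B_{\varepsilon,\tau}(\mu)=\{\eta:\tau_p^\star(\varepsilon;\eta,\mu)\le\tau\},
\qquad
V_L(\varepsilon,\tau)=\sup_{\eta\in\mathcal B_{\varepsilon,\tau}(\mu_w)}\mathbb E_\eta L .
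$$

Appendix B checks that this is their two-budget set.

### 2.2 Certifying the Next-Period Risk

Schneider et al. ask the ambiguity set to contain $P_{N+1}$. Every reweighting of $\mu_w$ has at most $N$ atoms. Whatever $\tau$ is, this forces $\varepsilon$ to be at least the $N$-point quantization error of $P_{N+1}$, which has order $(\log N)^{-1/2}$ for continuous Brownian paths (Dereich et al., 2003). We therefore study a weaker requirement, imposed on one hedge at a time.

**Definition 2.1 (Valid calibration).** The triple $(w,\varepsilon,\tau)$ is *$\beta$-valid* on a class of markets $(P_1,\dots,P_{N+1})$ if, for every market in the class and every Borel $L:\Xi\to[0,1]$,

$$
\mathbb P\big(\mathbb E_{P_{N+1}}L\le V_L(\varepsilon,\tau)+\tau\big)\ge1-\beta .
$$

The remainder $\tau$ accounts for events too rare to appear in the sample. It lies within the error $o(\varepsilon+\sqrt\tau)$ of the first-order expansion on which WRAP is built. A hedge selected from $n_0$ prespecified candidates is covered after replacing $\beta$ by $\beta/n_0$.

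## 3 The Exchange Rate Between the Two Budgets

We first set sampling error aside and ask which changes of the market law the ambiguity set can absorb.

### 3.1 Gaussian Reference Laws

Let $G$ have the standard Gaussian law $\gamma$ on $\mathbb R^m$. For an injective linear map $A:\mathbb R^m\to\Xi$, let $\gamma_A$ be the law of $AG$. Raising volatility by the factor $1+s$ adds the shock $sG$ to the noise. We split this shock into a transported part and a residual.

**Definition 3.1 (Residual energy and reach).** For $s\ge0$ and $\varepsilon>0$, set

$$
\mathcal E_p(s,\varepsilon)=\inf\Big\{\tfrac12\mathbb E|sG-V|^2:\ \|AV\|_{L^p}\le\varepsilon\Big\},
\qquad
R_p(\varepsilon,\tau)=\sup\{s:\mathcal E_p(s,\varepsilon)\le\tau\}.
$$

The infimum is over random vectors $V$ defined jointly with $G$, and $\|AV\|_{L^p}$ is the $L^p$ norm of $\|AV\|$. We write $R=R_\infty$.

With $K=\{v:\|Av\|\le1\}$, we have $\mathcal E_\infty(s,\varepsilon)=\frac12\mathbb E\operatorname{dist}(sG,\varepsilon K)^2$, where the distance is Euclidean. The energy is continuous and nondecreasing in $s$, nonincreasing in $\varepsilon$, and satisfies

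$$
\mathcal E_p(as,a\varepsilon)=a^2\mathcal E_p(s,\varepsilon),\qquad a>0. \tag{1}
$$

**Theorem 3.2 (Dimension-free exchange rate).** *Let $p\in[1,\infty]$ and $\varepsilon>0$.*

*(i) For every $s>0$,*

$$
\tau_p^\star(\varepsilon;\gamma_{(1+s)A},\gamma_A)\ge\mathcal E_p(s,\varepsilon).
$$

*(ii) Let $0<s\le1/2$, and let $F:\mathbb R^m\to\mathbb R^m$ be $s$-Lipschitz in the Euclidean norm, with $\mathbb EF(G)=0$. The law $\eta_F$ of $A(G+F(G))$ satisfies*

$$
\tau_p^\star(\varepsilon;\eta_F,\gamma_A)\le\mathcal E_p(\sqrt5\,s,\varepsilon).
$$

Thus $\mathcal B_{\varepsilon,\tau}(\gamma_A)$ contains every centered deformation with Lipschitz constant at most $\min\{1/2,R_p/\sqrt5\}$. It excludes every volatility increase of size $s>R_p$. Part (ii) allows changes in correlations and in the volatility term structure, as well as nonlinear changes that destroy Gaussianity.

### 3.2 Brownian Prices

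The *Brownian model* has $d=1$, prices $(W_{t/T})_{t=0}^T$ for a standard Brownian motion $W$, and $\|x\|=\max_t|x_t|$. Here $m=T$ and $(Ax)_t=T^{-1/2}\sum_{j\le t}x_j$.

**Proposition 3.3 (Brownian reach).** *In the Brownian model, if $0<\varepsilon\le\sqrt\tau$, then*

$$
\max\big\{2^{-1/4}\varepsilon^{1/2}\tau^{1/4},\ \sqrt{2\tau/T}\big\}
\le R(\varepsilon,\tau)\le
6\,\varepsilon^{1/2}\tau^{1/4}+\sqrt{2\tau/T}.
$$

In this model the residual is a taut string. Its asymptotic energy is known from Lifshits and Setterqvist (2015) and Lifshits and Podchishchailov (2024), which lets us obtain explicit constants.

**Theorem 3.4 (Best constant).** *In the Brownian model, fix $s>0$ and $p\in[1,\infty]$, and write $\tau^\star=\tau_p^\star(\varepsilon;\gamma_{(1+s)A},\gamma_A)$. Then*

$$
\frac{\pi^2}{48}
\le\liminf_{\varepsilon\downarrow0}\liminf_{T\to\infty}\frac{\varepsilon^2\tau^\star}{s^4}
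\le\limsup_{\varepsilon\downarrow0}\limsup_{T\to\infty}\frac{\varepsilon^2\tau^\star}{s^4}
\le\frac{\pi^2}{48}\min\Big\{3,\ 1+\frac4s\Big\}.
$$

*In particular, $\pi^2/48$ is the largest constant for which the first inequality holds for all $s$.*

For comparison, transport alone needs $\varepsilon\ge s\,\mathbb E|W_1|$, and reweighting alone needs $\tau\ge Ts^2/2$.

## 4 The Calibration Frontier

We now return to finite samples. The first step measures drift with the same two budgets that define the adversary.

**Proposition 4.1 (Certificate under two-budget drift).** *Let $p\in[1,\infty]$ and $\beta\in(0,1)$. Suppose that $\tau_\infty^\star(\varepsilon_1;P_{n+1},P_n)\le\tau_1$ for $n=1,\dots,N$. Let $w$ be uniform on the last $M\le N$ observations. Then $(w,\varepsilon,\tau)$ is $\beta$-valid whenever*

$$
\varepsilon\ge M\varepsilon_1,
\qquad
\tau\ge64\Big(M^2\tau_1+\frac{\log(3/\beta)}M\Big).
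$$

One market can satisfy the hypothesis for a whole curve of pairs $(\varepsilon_1,\tau_1)$, as Theorem 3.2 shows. The shape of this curve determines the calibration.

**Definition 4.2 (Drift models).** For $\varrho>0$, consider the following classes of markets.

- **(W) Bounded displacement.** The norm is arbitrary and $W_\infty(P_n,P_{n+1})\le\varrho$. This is the drift assumption of Schneider et al.
- **(G) Gaussian covariance drift.** The norm is arbitrary, and $A$ is fixed and normalized so that $\max_{|x|=1}\|Ax\|=1$. We have $P_n=\gamma_{AB_n}$, where the $m\times m$ matrices $B_n$ have singular values in $[1/2,1]$ and $\|B_{n+1}-B_n\|_{\rm op}\le\varrho$.
- **(D) Diffusion coefficient drift.** The norm is $\max_t|x_t|$, and $\Lambda\ge2$ is fixed. The law $P_n$ is that of $dY_t=b_n(t,Y_t)\,dt+\sigma_n(t,Y_t)\,dW_t$, $Y_0=0$, sampled at times $0,1/T,\dots,1$. Here $Y$ and $W$ are $d$-dimensional. The coefficients are bounded, Borel and $\Lambda$-Lipschitz in the state, with the Hilbert–Schmidt norm for $\sigma_n$. At every point they satisfy
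$$
\|\sigma_n^{-1}\|_{\rm op}\le\Lambda,
\qquad
|b_{n+1}-b_n|+\|\sigma_{n+1}-\sigma_n\|_{\rm HS}\le\varrho .
$$

In each model, the *tolerated drift* $\varrho^\star(\varepsilon,\tau,\beta)$ is the supremum of all $\varrho$ for which some $N$ and some $w$ make $(w,\varepsilon,\tau)$ $\beta$-valid on the class.

**Theorem 4.3 (Calibration frontier).** *Let $p\in[1,\infty]$, $0<\beta\le1/16$, $0<\tau\le10^{-6}$ and $0<\varepsilon\le\sqrt\tau$. Then*

$$
\varrho^\star(\varepsilon,\tau,\beta)\ \asymp\ \frac{\tau}{\log(1/\beta)}\times
\begin{cases}
\varepsilon&\text{in model (W)},\\
R(\varepsilon,\tau)&\text{in model (G)},\\
\varepsilon^{1/2}\tau^{1/4}&\text{in model (D), if }T\ge\sqrt\tau/\varepsilon .
\end{cases}
$$

*The implied constants are universal in (W) and (G), and depend only on $\Lambda$ in (D). Uniform weights on the last $\lceil128\log(3/\beta)/\tau\rceil$ observations tolerate drift of the stated order. In (D) they do so for every $T$.*

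Write $k=\log(1/\beta)$. Within the range of the theorem, the boundary of validity is

$$
\varepsilon\asymp\frac{k\varrho}{\tau}\quad\text{in (W)},
\qquad\qquad
\varepsilon\asymp\frac{(k\varrho)^2}{\tau^{5/2}}\quad\text{in (D)}.
$$

In (W), reweighting helps only by paying for the sampling error of a shorter window. In (G) and (D), it also absorbs part of the drift.

**Remark 4.4 (A single budget).** Validity is preserved when either budget grows. Applying the theorem with $\tau=\varepsilon^2$ shows that transport alone, with $\varepsilon\le10^{-3}$, needs $\varepsilon\gtrsim(k\varrho)^{1/3}$ in (W) and (D). Applying it with $\varepsilon=\sqrt\tau/T$ shows that reweighting alone tolerates only $\varrho\lesssim\tau^{3/2}/(k\sqrt T)$ in (D). The latter bound vanishes as trading becomes frequent.

## 5 Conclusion

The two budgets of WRAP can be exchanged, at a rate that depends on how the market moves. For Gaussian references, the rate is governed by the residual energy, in every norm and dimension. For the certification of a fixed bounded loss at small budgets, we obtained the order of the tolerated drift in three models. A rolling window attains it, and no deterministic weights do better in order.

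**Limitations and Future Research.** Definition 2.1 has a remainder and is not uniform over all hedges, so Theorem 4.3 does not replace a coverage guarantee. Its constants are not tuned, and its range excludes the large reweighting budgets in the experiments of Schneider et al. The results of Section 3 have no such restriction on $\tau$. Model (D) excludes degenerate diffusions such as Heston's. Finally, the lower bound does not cover data-dependent weights, which may do better.

## Appendix A. Extended Related Work

*Transport combined with reweighting.* The ambiguity set derives from Blanchet et al. (2023). The quantity $\tau_\infty^\star$ is the KL case of the shifted Rényi divergence of Feldman et al. (2018). Bennouna and Van Parys (2022) and Liu et al. (2023) prove large-deviation guarantees for related sets. Birrell and Shen (2026) show that empirical robust values concentrate around their population counterparts. These guarantees are uniform over decisions but do not treat temporal drift. We know of no earlier two-sided estimate like Theorem 3.2 for general norms.

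*Certificates and drift.* Guarantees that avoid covering the true law are known for divergence balls (Duchi and Namkoong, 2019) and Wasserstein balls (Gao, 2023). Proposition 4.1 adapts the variance argument of the former and uses the linear tilt of Schneider et al. (2026). Keehan et al. (2025) choose weights by optimizing a sufficient condition for coverage. The cube-root scale in Remark 4.4 is familiar from learning under drift (Barve and Long, 1997).

*Origin of the techniques.* Mean squared Gaussian distances to convex sets are central in convex signal recovery (Amelunxen et al., 2014). Lemma C.1 is the standard Gaussian change of variables. Lemma C.2 is known and goes back to Maurey's martingale argument (see Pisier, 1986). Confinement by a singular drift, as in Lemma C.3, appears in the adaptive pursuit problem of Lifshits and Setterqvist (2015). The idea that a narrow price band combined with an exponential criterion acts as a change of volatility goes back at least to Barles and Soner (1998).

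## Appendix B. Technical Definitions and Cited Results

**The ambiguity set.** Schneider et al. require couplings $\pi,\pi'$ with $\pi_1=\mu$, $\pi'_2=\eta$, $\mathrm{KL}(\pi'\|\pi)\le\tau$, and transport cost at most $\varepsilon^p$ under $\pi'$. Given such couplings, $\nu=\pi'_1$ is feasible in our definition by data processing. Conversely, disintegrate an optimal coupling of $\nu$ and $\eta$ as $\pi'=\nu\otimes\kappa$ and take $\pi=\mu\otimes\kappa$.

A finite infimum $\tau_p^\star$ is attained, because KL sublevel sets are weakly compact and $W_p$ is weakly lower semicontinuous. The robust value is upper semianalytic in the data, so the probability in Definition 2.1 is well defined.

We use the following results. Throughout, $\xi$ is a standard normal variable.

**(B1) Talagrand (1996).** Every law $\nu$ on $\mathbb R^m$ admits a coupling $Z\sim\nu$, $G\sim\gamma$ with $\mathbb E|Z-G|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

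**(B2) Gaussian isoperimetry** (Boucheron et al., 2013). If $g$ is 1-Lipschitz and $\mathbb P(g(G)\le a)\ge1/2$, then $\mathbb P(g(G)>a+t)\le\mathbb P(\xi>t)$ for $t\ge0$.

**(B3) Moreau (1965).** Let $c:\mathbb R^m\to[0,\infty]$ be convex and lower semicontinuous with $c(0)=0$. Its envelope $\Psi(y)=\min_v\{\frac12|y-v|^2+c(v)\}$ is convex with 1-Lipschitz gradient, and

$$
\Psi(y)=\tfrac12|\nabla\Psi(y)|^2+c(y-\nabla\Psi(y)).
$$

**(B4) Taut strings.** Let $J(r)=\inf\{\|h'\|_{L^2[0,1]}:h(0)=0,\ \sup_{t\le1}|h(t)-W_t|\le r\}$. As $r\downarrow0$, $rJ(r)$ converges in $L^2$ to a constant $\mathcal C$ (Lifshits and Setterqvist, 2015). Its value is $\mathcal C=\pi/\sqrt{24}$ (Lifshits and Podchishchailov, 2024).

**(B5) Bernstein and Chernoff** (Boucheron et al., 2013). Let $S$ be the average of $M$ independent variables with values in $[0,1]$ and variances at most $v$. Then

$$
\mathbb P\Big(|S-\mathbb ES|>\sqrt{2vt/M}+\tfrac t{3M}\Big)\le2e^{-t},
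\qquad
\mathbb P\Big(S<\mathbb ES-\sqrt{2t\,\mathbb ES/M}\Big)\le e^{-t}.
$$

## Appendix C. Proofs

We treat the Gaussian exchange rate first, then the Brownian model, and finally the two directions of the calibration frontier.

### C.1 The Gaussian Exchange Rate

**Lemma C.1 (Entropy of a shift).** *Suppose $x\mapsto x+u(x)$ is a bi-Lipschitz bijection of $\mathbb R^m$ whose Jacobian determinant is positive almost everywhere. The law $\nu$ of $G+u(G)$ satisfies*

$$
\mathrm{KL}(\nu\|\gamma)=\mathbb E\big[\tfrac12|u(G)|^2+\operatorname{tr}\nabla u(G)-\log\det(I+\nabla u(G))\big].
$$

*Proof.* By change of variables, the logarithm of $d\nu/d\gamma$ at $x+u(x)$ equals

$$
\langle x,u(x)\rangle+\tfrac12|u(x)|^2-\log\det(I+\nabla u(x)).
$$

Gaussian integration by parts gives $\mathbb E\langle G,u(G)\rangle=\mathbb E\operatorname{tr}\nabla u(G)$. ∎

**Lemma C.2 (Convex comparison).** *If $F:\mathbb R^m\to\mathbb R^m$ is $s$-Lipschitz and $\mathbb EF(G)=0$, then $\mathbb E\chi(F(G))\le\mathbb E\chi(sG)$ for every convex $\chi:\mathbb R^m\to[0,\infty)$.*

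*Proof.* Let $W,W'$ be independent $m$-dimensional Brownian motions. The Clark–Ocone formula gives $F(W_1)=\int_0^1H_t\,dW_t$ with $\|H_t\|_{\rm op}\le s$. By Lévy's characterization,

$$
F(W_1)+\int_0^1(s^2I-H_tH_t^\top)^{1/2}\,dW'_t
$$

has the law of $sG$. Its conditional mean given $W$ is $F(W_1)$, so Jensen's inequality applies. ∎

**Proof of Theorem 3.2.** All relevant laws live on the range of $A$, so we work in $\mathbb R^m$ with the transport norm $v\mapsto\|Av\|$.

*Lower bound.* For a square-integrable random vector $Y$, put

$$
\mathsf d(Y,r)=\inf\{(\mathbb E|Y-V|^2)^{1/2}:\|AV\|_{L^p}\le r\}.
$$

This functional is subadditive and positively homogeneous in the pair $(Y,r)$. It depends on $Y$ only through its law, because $V$ can be replaced by $\mathbb E[V\mid Y]$.

Let $\nu$ be feasible for $\tau_p^\star$, with divergence $\tau<\infty$. Gluing an optimal transport coupling to the coupling in (B1) gives standard Gaussian vectors $G,G'$ with

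$$
(1+s)G=G'+U+V,\qquad\mathbb E|U|^2\le2\tau,\qquad\|AV\|_{L^p}\le\varepsilon .
$$

Take $r=\varepsilon/s$, so that $(1+s)r=r+\varepsilon$. Then

$$
(1+s)\,\mathsf d(G,r)=\mathsf d((1+s)G,r+\varepsilon)
\le\mathsf d(G',r)+\mathsf d(U+V,\varepsilon)
\le\mathsf d(G,r)+\sqrt{2\tau}.
$$

Hence $\sqrt{2\tau}\ge s\,\mathsf d(G,r)=\mathsf d(sG,\varepsilon)$, which is (i).

*A penalized upper bound.* Let $c$ and $\Psi$ be as in (B3). Let $G'$ now be an independent copy of $G$, and let $\mathbb E'$ integrate over $G'$. Define

$$
u(x)=\mathbb E'\nabla\Psi(F(x)+sG'),\qquad v(x)=F(x)-u(x).
$$

The adversary reweights $\gamma$ to the law $\nu$ of $G+u(G)$ and then displaces by $v(G)$. The result is $G+F(G)$.

With $y=F(x)+sG'$, we have $v(x)=\mathbb E'[y-\nabla\Psi(y)]$. Jensen's inequality and (B3) give

$$
\tfrac12|u(x)|^2+c(v(x))\le\mathbb E'\Psi(F(x)+sG'). \tag{2}
$$

Let $H(x)$ be the Hessian of the smooth function $z\mapsto\mathbb E'\Psi(z+sG')$ at $z=F(x)$. Then $0\preceq H\preceq I$, the map $u$ is $s$-Lipschitz, and $\nabla u=H\nabla F$ almost everywhere. Integration by parts in $G'$ and convexity of $\Psi$ yield

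$$
\begin{aligned}
\|\nabla u(x)\|_{\rm HS}^2\le s^2\operatorname{tr}H(x)
&=\mathbb E'\langle sG',\nabla\Psi(F(x)+sG')\rangle\\
&\le\mathbb E'\big[\Psi(F(x)+2sG')-\Psi(F(x)+sG')\big].
\end{aligned}\tag{3}
$$

Since $s\le1/2$, Lemma C.1 applies. For any matrix with $\|B\|_{\rm op}\le1/2$,

$$
\operatorname{tr}B-\log\det(I+B)=\sum_{j\ge2}\frac{(-1)^j}j\operatorname{tr}B^j
\le\|B\|_{\rm HS}^2\sum_{j\ge2}\frac{2^{2-j}}j\le\|B\|_{\rm HS}^2 .
$$

Add (2) and (3), and apply Lemma C.2 to $\chi(z)=\mathbb E'\Psi(z+2sG')$. This gives

$$
\mathrm{KL}(\nu\|\gamma)+\mathbb E\,c(v(G))
\le\mathbb E\Psi(F(G)+2sG')
\le\mathbb E\Psi(\sqrt5\,sG). \tag{4}
$$

*From penalties to budgets.* For $p=\infty$, let $c$ be zero on $\varepsilon K$ and infinite elsewhere. Then (4) is assertion (ii).

For $p<\infty$, set $t(x)=\tau_p^\star(x^{1/p};\eta_F,\gamma_A)$ for $x\ge0$. This function is nonincreasing. It is convex because KL and $W_p^p$ are convex, and it is finite for $x>0$ by the case $p=\infty$. Let $-\lambda\le0$ be a subgradient at $\varepsilon^p$, and take $c(v)=\lambda\|Av\|^p$. The map $v$ is Lipschitz, so $x=\mathbb E\|Av(G)\|^p$ is finite. By (4),

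$$
t(\varepsilon^p)+\lambda\varepsilon^p
\le t(x)+\lambda x
\le\mathbb E\Psi(\sqrt5\,sG)
\le\mathcal E_p(\sqrt5\,s,\varepsilon)+\lambda\varepsilon^p .
$$

The last step inserts any $V$ feasible in Definition 3.1 into the minimum defining $\Psi$. Subtracting $\lambda\varepsilon^p$ completes the proof. ∎

### C.2 The Brownian Model

The next lemma is also needed for general diffusions.

**Lemma C.3 (Confinement).** *Let $a,g>0$ and $\Gamma(x)=-\log(1-|x|^2/a^2)$. Suppose that $D_0=0$ and, until $|D|$ first reaches $a$,*

$$
dD_t=-g^2\nabla\Gamma(D_t)\,dt+\Sigma_t\,dW_t,\qquad\|\Sigma_t\|_{\rm HS}\le g .
$$

*Then almost surely $|D_t|<a$ on $[0,1]$, and $\mathbb E\int_0^1|g^2\nabla\Gamma(D_t)|^2dt\le4g^4/a^2$.*

*Proof.* We have $\nabla\Gamma(x)=2x/(a^2-|x|^2)$ and

$$
\nabla^2\Gamma=\frac{2I}{a^2-|x|^2}+\nabla\Gamma\,\nabla\Gamma^\top
\preceq\Big(\frac2{a^2}+\frac32|\nabla\Gamma|^2\Big)I .
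$$

The drift of $\Gamma(D_t)$ is therefore at most $g^2/a^2-g^2|\nabla\Gamma(D_t)|^2/4$. Let $\zeta_j$ be the first time that $\Gamma(D_t)=j$. Itô's formula gives

$$
j\,\mathbb P(\zeta_j\le1)+\frac{g^2}4\,\mathbb E\int_0^{1\wedge\zeta_j}|\nabla\Gamma(D_t)|^2dt\le\frac{g^2}{a^2}.
$$

Let $j\to\infty$. ∎

**Proof of Proposition 3.3.** Taking $V=0$ gives $\mathcal E_\infty(s,\varepsilon)\le Ts^2/2$. Next, apply Lemma C.3 with $\Sigma_t=g=s$ and $a=\varepsilon$. It gives $sW=D+h$ with $|D|<\varepsilon$ and $\mathbb E\int_0^1h'^2\le4s^4/\varepsilon^2$. Define $V$ by $(AV)_t=D_{t/T}$. By Cauchy–Schwarz, $|sG-V|^2\le\int_0^1h'^2$, so $\mathcal E_\infty(s,\varepsilon)\le2s^4/\varepsilon^2$. These two estimates give the lower bound on $R$.

For the upper bound, fix an integer $1\le j\le T$ and take $j$ consecutive blocks of length $l=\lfloor T/j\rfloor\ge T/(2j)$. Let $\Pi v\in\mathbb R^j$ list the block sums of $v$, divided by $\sqrt l$. The rows of $\Pi$ are orthonormal. If $\|Av\|\le\varepsilon$, each coordinate of $\Pi v$ has absolute value at most $2\varepsilon\sqrt{2j}$. The triangle inequality in $L^2$ gives

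$$
s\sqrt j\le\sqrt{2\mathcal E_\infty(s,\varepsilon)}+2\sqrt2\,\varepsilon j .
$$

Hence $R\le\sqrt{2\tau/j}+2\varepsilon\sqrt{2j}$. Choose $j=\min\{T,\lceil\sqrt\tau/\varepsilon\rceil\}$, which is at most $2\sqrt\tau/\varepsilon$. ∎

**Proof of Theorem 3.4.** Let $W^T$ be the linear interpolation of $W$ on the grid. Then $\|W-W^T\|_\infty\to0$ almost surely and in $L^1$. The interpolation $h$ of a grid path $Au$ satisfies $\|h'\|_{L^2}=|u|$.

*Lower bound.* Put $f_\lambda=\inf_{r>0}\{J(r)+\lambda r\}$. Interpolating a splitting $sG=U+V$ gives

$$
sf_\lambda\le|U|+\lambda\|AV\|+\lambda s\|W-W^T\|_\infty .
$$

Take expectations, optimize over $V$, and use Theorem 3.2(i):

$$
s\,\mathbb Ef_\lambda\le\liminf_{T\to\infty}\sqrt{2\tau^\star}+\lambda\varepsilon. \tag{5}
$$

Now $f_\lambda/\sqrt\lambda=\inf_{y>0}\{g_\lambda(y)+y\}$, where $g_\lambda(y)=\lambda^{-1/2}J(y\lambda^{-1/2})$. The function $g_\lambda$ is nonincreasing. By (B4), $g_\lambda(y)\to\mathcal C/y$ in probability as $\lambda\to\infty$.

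Fix $\delta>0$. For $y\in((i-1)\delta,i\delta]$, we have $g_\lambda(y)+y\ge g_\lambda(i\delta)+i\delta-\delta$. The limit of the right side is at least $2\sqrt{\mathcal C}-\delta$. Finitely many such intervals cover $(0,2\sqrt{\mathcal C}]$, and larger $y$ satisfy the same lower bound trivially. Fatou's lemma and $\delta\downarrow0$ give

$$
\liminf_{\lambda\to\infty}\mathbb Ef_\lambda/\sqrt\lambda\ge2\sqrt{\mathcal C}.
$$

With $\lambda=\mathcal Cs^2/\varepsilon^2$ in (5), the iterated lower limit of $\varepsilon\sqrt{2\tau^\star}$ is at least $\mathcal Cs^2$. Since $\mathcal C^2/2=\pi^2/48$, the lower bound follows.

*Upper bound.* It suffices to treat $p=\infty$. Sampling a continuous string on the grid gives $\mathcal E_\infty(s,\varepsilon)\le\frac12s^2\mathbb EJ(\varepsilon/s)^2$. Interpolation and Fatou's lemma give $\liminf_T\mathcal E_\infty(s,\varepsilon)\ge\frac12s^2\mathbb EJ(r)^2$ for every $r>\varepsilon/s$. By (B4), in the iterated limit,

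$$
\varepsilon^2\mathcal E_\infty(s,\varepsilon)\longrightarrow\frac{\pi^2}{48}s^4. \tag{6}
$$

Let $\Psi=\frac12\operatorname{dist}(\cdot,\varepsilon K)^2$ and $u(x)=\nabla\Psi(sx)$. Then $sx-u(x)\in\varepsilon K$, so the law of $G+u(G)$ is feasible for $\tau^\star$. The map $x\mapsto x+u(x)$ is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection.

The matrix $\nabla u$ is symmetric with eigenvalues $z\in[0,s]$, and $z-\log(1+z)\le z\min\{s/2,1\}$ on this interval. Also, $\frac12|u(x)|^2=\Psi(sx)$. Lemma C.1, integration by parts and convexity give, for every $\delta>0$,

$$
\begin{aligned}
\tau^\star
&\le\mathcal E_\infty(s,\varepsilon)+\min\{\tfrac12,\tfrac1s\}\,\mathbb E\langle sG,\nabla\Psi(sG)\rangle\\
&\le\mathcal E_\infty(s,\varepsilon)+\min\{\tfrac12,\tfrac1s\}\,
\frac{\mathcal E_\infty((1+\delta)s,\varepsilon)-\mathcal E_\infty(s,\varepsilon)}\delta .
\end{aligned}
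$$

Apply (6) and let $\delta\downarrow0$. The resulting factor is $1+4\min\{1/2,1/s\}$, as claimed. ∎

### C.3 Valid Budgets

**Proof of Proposition 4.1.** We first transport the observations toward the next-period law and then reweight them. We may assume $\tau\le1$.

*Transport.* For each $n$, choose $\nu_n$ with $\mathrm{KL}(\nu_n\|P_n)\le\tau_1$ and a Markov kernel $\kappa_n$ with $\nu_n\kappa_n=P_{n+1}$ that moves $\nu_n$-almost every point by at most $\varepsilon_1$. Let $\kappa_n$ leave the exceptional points fixed.

The Hellinger distance $\mathsf H$, with $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, is a metric. It decreases under kernels and satisfies $\mathsf H^2\le\mathrm{KL}$. Thus $\mathsf H(P_n\kappa_n,P_{n+1})\le\sqrt{\tau_1}$. By telescoping,

$$
\mathsf H(P_n\kappa_n\cdots\kappa_N,P_{N+1})\le M\sqrt{\tau_1},\qquad n>N-M .
$$

For these $n$, obtain $Y_n$ from $X_n$ by applying $\kappa_n\cdots\kappa_N$, independently across $n$. Then $\|Y_n-X_n\|\le\varepsilon$. Consequently

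$$
V_L(\varepsilon,\tau)\ge\sum_n\widehat w_nL(Y_n)
\quad\text{whenever }\mathrm{KL}(\widehat w\|w)\le\tau. \tag{7}
$$

*Moments.* Let $\theta$ and $\varsigma^2$ be the mean and variance of $L$ under $P_{N+1}$. Put $Z_n=L(Y_n)-\theta$ and $\delta=\sqrt\tau/8$. Then $M\sqrt{\tau_1}\le\delta$, $\log(3/\beta)/M\le\delta^2$ and $\varsigma+\delta\le1$. For $|g|\le1$, the triangle and Cauchy–Schwarz inequalities give

$$
\big|\|g\|_{L^2(Q)}-\|g\|_{L^2(P)}\big|\le\mathsf H(P,Q),
\qquad
|\mathbb E_Qg-\mathbb E_Pg|\le\mathsf H(P,Q)\big(\|g\|_{L^2(Q)}+\|g\|_{L^2(P)}\big).
$$

Hence $|(\mathbb EZ_n^2)^{1/2}-\varsigma|\le\delta$ and $|\mathbb EZ_n|\le\delta(2\varsigma+\delta)$.

Let bars denote averages over the window. Apply (B5), with $t=\log(3/\beta)$, to the variables $L(Y_n)$ and $Z_n^2$. With probability at least $1-\beta$,

$$
|\bar Z|\le4\delta(\varsigma+\delta),
\qquad
\big(\overline{Z^2}\big)^{1/2}\ge\varsigma-3\delta .
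$$

On this event, the empirical standard deviation satisfies $\widehat\varsigma\ge(\overline{Z^2})^{1/2}-|\bar Z|\ge\varsigma-7\delta$. Therefore $\bar Z\ge-4\delta\widehat\varsigma-32\delta^2$.

*Reweighting.* Set $\alpha=\min\{1,\sqrt\tau/\widehat\varsigma\}$, with $\alpha=1$ if $\widehat\varsigma=0$, and let $\widehat w_n=(1+\alpha(Z_n-\bar Z))/M$. These are probabilities. Since KL is at most the $\chi^2$-divergence, $\mathrm{KL}(\widehat w\|w)\le\alpha^2\widehat\varsigma^2\le\tau$. The tilt raises the mean by $\alpha\widehat\varsigma^2\ge\sqrt\tau\,\widehat\varsigma-\tau/4$. By (7),

$$
V_L(\varepsilon,\tau)-\theta\ge(\sqrt\tau-4\delta)\widehat\varsigma-32\delta^2-\tau/4\ge-\tau .
\qquad∎
$$

**Lemma C.4 (One step of diffusion drift).** *In model (D), for $0<a\le\varrho$ and every $T$,*

$$
\tau_\infty^\star(a;P_{n+1},P_n)\le5\Lambda^2(1+\Lambda)^4\varrho^4/a^2 .
$$

*Proof.* We suppress the time argument. Let $Y$ solve the equation with coefficients $(b_{n+1},\sigma_{n+1})$, and put $g=(1+\Lambda)\varrho$. Starting from $D_0=0$, solve

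$$
dD=-g^2\nabla\Gamma(D)\,dt+\big(\sigma_{n+1}(Y)-\sigma_n(Y-D)\big)\,dW .
$$

On $\{|D|<a\}$, the coefficients are locally Lipschitz and the diffusion matrix has Hilbert–Schmidt norm at most $\varrho+\Lambda a\le g$. By Lemma C.3, the process $Z=Y-D$ stays within $a$ of $Y$. It satisfies

$$
dZ=b_n(Z)\,dt+\sigma_n(Z)(dW+u\,dt),
\qquad
u=\sigma_n(Z)^{-1}\big(b_{n+1}(Y)-b_n(Z)+g^2\nabla\Gamma(D)\big).
$$

Switch $u$ off at the time $\zeta_j$ from Lemma C.3, before which it is bounded. By Girsanov's theorem, uniqueness in law and data processing, the sampled law of the resulting process has divergence from $P_n$ at most

$$
\tfrac12\mathbb E\int_0^1|u|^2dt\le\Lambda^2\big(g^2+4g^4/a^2\big)\le5\Lambda^2g^4/a^2 .
$$

This process agrees with $Z$ on $\{\zeta_j>1\}$, an event whose probability tends to one. Lower semicontinuity of KL gives the same bound for $Z$. ∎

**Proof of Theorem 4.3: attainability.** Let $M=\lceil128\log(3/\beta)/\tau\rceil$, so that $M\asymp k/\tau$. By Proposition 4.1, it suffices to find one-step budgets with $M\varepsilon_1\le\varepsilon$ and $M^2\tau_1\le\tau/128$.

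*Model (W).* Take $(\varepsilon_1,\tau_1)=(\varrho,0)$. This works when $M\varrho\le\varepsilon$.

*Model (G).* By the normalization of $A$, there is a linear functional $e^*$ on $\Xi$ of dual norm one such that $e^*(AG)$ is standard normal. Applying $e^*\circ A$ to a splitting of $sG$ shows that $R\le\varepsilon+\sqrt{2\tau}\le1$.

Suppose $M\varrho\le R/102$. The map $F(x)=B_n^{-1}(B_{n+1}-B_n)x$ is centered and $2\varrho$-Lipschitz, with $2\varrho\le1/2$. The residual energy associated with $AB_n$ satisfies

$$
\tfrac12\mathbb E\operatorname{dist}(sG,aB_n^{-1}K)^2
\le2\,\mathbb E\operatorname{dist}(sB_nG,aK)^2
\le4\mathcal E_\infty(s,a).
$$

The first step uses $\|B_n^{-1}\|_{\rm op}\le2$, and the second uses Lemma C.2. Theorem 3.2(ii), applied to $AB_n$, therefore allows $\varepsilon_1=\varepsilon/M$ and $\tau_1=4\mathcal E_\infty(2\sqrt5\varrho,\varepsilon/M)$. By (1) and monotonicity,

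$$
M^2\tau_1=4\mathcal E_\infty(2\sqrt5M\varrho,\varepsilon)
\le4\big(2\sqrt5/102\big)^2\mathcal E_\infty(R,\varepsilon)\le\tau/128 .
$$

*Model (D).* Apply Lemma C.4 with $a=\varepsilon_1=\min\{\varrho,\varepsilon/M\}$. It allows

$$
M^2\tau_1=5\Lambda^2(1+\Lambda)^4\max\{(M\varrho)^2,(M\varrho)^4/\varepsilon^2\}.
$$

Since $\varepsilon\le\sqrt\tau$, this is at most $\tau/128$ when $M\varrho\le c_\Lambda\varepsilon^{1/2}\tau^{1/4}$, for a constant $c_\Lambda>0$ depending only on $\Lambda$. ∎

### C.4 The Lower Bound for Arbitrary Weights

**Proof of Theorem 4.3: impossibility.** Suppose $(w,\varepsilon,\tau)$ is $\beta$-valid at drift $\varrho$. A stationary market will show that half of the weight lies on observations whose age is at least of order $k/\tau$. A drifting market will then limit how far the law can move in that time.

Put $\lambda=\sqrt\tau/\varepsilon\ge1$. If $L:\Xi\to[0,1]$ is $\lambda$-Lipschitz, Pinsker's inequality and $W_1\le W_p$ give $V_L\le\mathbb E_{\mu_w}L+\sqrt{\tau/2}+\lambda\varepsilon$. Validity therefore implies

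$$
\mathbb P\Big(\sum_nw_nL(X_n)<\mathbb E_{P_{N+1}}L-3\sqrt\tau\Big)\le\beta. \tag{8}
$$

Let $\psi$ denote truncation to $[-1/2,1/2]$. We treat (W) and (G) first.

*Step 1: the weights are spread out.* In (G), take $B_n=I$ and the functional $e^*$ from Section C.3. In (W), take $\|e\|=1$, a functional $e^*$ of dual norm one with $e^*(e)=1$, and $X_n=\psi(\xi_n)e$ for independent standard normal $\xi_n$. Both markets are stationary. For $L=\frac12+\psi\circ e^*$, (8) becomes in both cases

$$
\mathbb P(S<-3\sqrt\tau)\le\beta,\qquad S=\sum_nw_n\psi(\xi_n). \tag{9}
$$

We have $\mathbb E\psi(\xi)^2\ge\frac14\mathbb P(|\xi|\ge\frac12)\ge\frac18$. Hence $\mathbb E\psi(\xi)^4\le\frac14\mathbb E\psi(\xi)^2\le3(\mathbb E\psi(\xi)^2)^2$, and so $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality and symmetry give

$$
\mathbb P\big(S<-\tfrac12(\mathbb ES^2)^{1/2}\big)\ge\tfrac3{32}>\beta .
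$$

Comparing with (9) and using $\mathbb ES^2\ge|w|^2/8$, we obtain $|w|\le17\sqrt\tau$.

Now let $S'$ be any $w$-weighted sum of independent variables that each range over an interval of length one. Its variance is at most $|w|^2/4$, so Chebyshev's inequality gives

$$
\mathbb P(S'<\mathbb ES'+17\sqrt\tau)\ge3/4. \tag{10}
$$

*Step 2: half of the weight is old.* Let $M$ now be the smallest integer such that the last $M$ weights sum to at least $1/2$. Shift the corresponding variables $\xi_n$ by $-h$, where $h=120\sqrt\tau\le1/2$. We have

$$
\mathbb E\psi(\xi-h)=-\int_0^h\mathbb P(|\xi-t|<\tfrac12)\,dt\le-h/3 .
$$

The mean of $S$ after the shift is thus at most $-20\sqrt\tau$. By (10), the event in (9) then has probability at least $3/4$.

The shifted Gaussian law has divergence $Mh^2/2$ from the original one. Data processing for the indicator of this event gives

$$
\frac{Mh^2}2\ge\frac34\log\frac1\beta-\log2\ge\frac k2,
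\qquad\text{so}\qquad
M\ge\frac k{120^2\,\tau}. \tag{11}
$$

By minimality of $M$, the observations of age $N+1-n\ge M$ carry more than half of the weight.

*Step 3: old observations cannot be very biased.* Consider any market in the class and any $\lambda$-Lipschitz loss. Suppose the gaps $\mathbb E_{P_{N+1}}L-\mathbb E_{P_n}L$ are all nonnegative, and are at least $\delta$ at ages $M$ and above. Then

$$
\delta<40\sqrt\tau. \tag{12}
$$

Otherwise the weighted mean gap would be at least $20\sqrt\tau$, and (10) would contradict (8). In what follows, put

$$
s_n=\min\{(N+1-n)\varrho,\ 1/2\},\qquad s=\min\{M\varrho,\ 1/2\}.
$$

*Step 4: model (W).* Let $P_n$ be the point mass at $-s_ne$, and let $L(x)=\frac12+\psi(\lambda e^*(x))$. By (12), $\min\{1/2,\lambda s\}<40\sqrt\tau<1/2$. Since $\lambda\ge1$, this forces $s=M\varrho<40\varepsilon$. By (11), $\varrho\lesssim\varepsilon\tau/k$. All laws used for this model have bounded support.

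*Step 5: model (G).* Take $B_n=(1-s_n)I$, and define on $\Xi$ the seminorm

$$
f(y)=\min_{u\in\mathbb R^m}\{|u|+\lambda\|y-Au\|\}.
$$

It is $\lambda$-Lipschitz in the path norm, and $f\circ A$ is 1-Lipschitz in the Euclidean norm. Let $q$ be a median of $f(AG)$. Since $\lambda\ge1$, we have $f\ge|e^*|$, and therefore $q\ge1/2$.

Take $L=\frac12+\psi((f-q)/2)$. By homogeneity of $f$, multiplying a path by $1-s_n$ never increases $L$. By (B2), the event $\{q\le f(AG)\le q+1\}$ has probability at least $\mathbb P(0<\xi<1)\ge1/3$. On this event, $L$ falls by at least $\frac12\min\{1,sq\}$ whenever $s_n\ge s$.

Thus (12) applies with $\delta=\frac16\min\{1,sq\}$. Because $240\sqrt\tau<1$, it gives $sq<240\sqrt\tau$. In particular $s<480\sqrt\tau<1/2$, so

$$
M\varrho=s<240\sqrt\tau/q. \tag{13}
$$

It remains to compare $\sqrt\tau/q$ with the reach. If $f(Ax)\le q$, then $\operatorname{dist}(x,(q/\lambda)K)\le q$. By (B2), the variable $\operatorname{dist}(G,(q/\lambda)K)$ therefore has $L^2$ norm at most $q+1\le3q$. Put $s_0=\sqrt\tau/(3q)$. Then $s_0q/\lambda\le\varepsilon$, and (1) gives

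$$
\mathcal E_\infty(s_0,\varepsilon)\le s_0^2\,\mathcal E_\infty(1,q/\lambda)\le\tau/2 .
$$

Hence $R\ge s_0$, and (13) yields $M\varrho<720R$. By (11), $\varrho\lesssim\tau R/k$.

*Step 6: model (D).* For (G), the argument used only the markets $B_n=I$ and $B_n=(1-s_n)I$. In the Brownian model, these are the first coordinates of the markets in (D) with $b_n=0$ and $\sigma_n=I$ or $\sigma_n=\operatorname{diag}(1-s_n,1,\dots,1)$. The same losses, applied to the first coordinate, remain $\lambda$-Lipschitz. Thus $\varrho\lesssim\tau R/k$, where $R$ is the Brownian reach. If $T\ge\sqrt\tau/\varepsilon$, Proposition 3.3 gives $R\le8\varepsilon^{1/2}\tau^{1/4}$, which completes the proof. ∎
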